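# Stable Sets in $k$-Colored Comparability Graphs: a $\Theta(\sqrt k)$ Approximation Threshold under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum-weight stable set problem in the edge intersection of a complete $k$-partite graph and a comparability graph. Its complexity was left open by Cacchiani, Caprara and Toth in their work on train timetabling. We give an LP relaxation whose worst-case integrality gap $\gamma_k$ lies between $\sqrt k/2-1/4$ and $\sqrt k$. It yields a polynomial-time $\sqrt k$-approximation and, for fixed $k$, an approximation within any constant factor above $\gamma_k$. We prove that every factor below $\gamma_k$ is NP-hard to achieve, assuming the Unique Games Conjecture, a proof of which has recently appeared as a preprint. Under this assumption and P $\ne$ NP, on lines where $k$ trains run without intermediate stops, every relaxation of the stable-set constraints that can be separated in polynomial time loses a factor $\Omega(\sqrt k)$ in the worst case. Independently of the conjecture, exact separation is strongly NP-hard for three trains on two consecutive tracks, when travel times may vary.

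## 1 Introduction

The strength of a path-based formulation of train timetabling depends on which constraints one is able to separate. Cacchiani, Caprara and Toth [1] showed that several such formulations consist of stable-set constraints of a single graph, and obtained stronger bounds by enlarging the family of stable sets used. Their last enlargement combines two kinds of conflict: two timetables may belong to the same train, or they may fail to follow one another along a track. Each kind alone leads to an easy separation problem. In this paper we determine the cost of combining them when "following" is an arbitrary partial order.

### 1.1 The problem considered

In the non-cyclic timetabling problem of [1], the possible timetables of a train $t\in T$ are the source–sink paths in a subgraph $G^t$ of a time-space graph $G$. Two paths using a track $\ell$ respect its capacity if one of them enters $\ell$ at least $\alpha_\ell\ge1$ time units, and leaves it at least $\beta_\ell\ge1$ time units, before the other. The compatibility graph $F$ joins two paths if they belong to distinct trains and respect the capacity of every track they share. One seeks a clique of $F$ of maximum profit, where the profit of a path is a linear function of its arcs. With a binary variable $x_P$ for each path $P$, the *stable-set constraints* are

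$$\sum_{P\in S}x_P\le 1,\qquad S\text{ a stable set of }F. \tag{1}$$

The graph $F$ is the edge intersection of a complete multipartite graph $F_T$, whose parts are the trains, and of one comparability graph $F_\ell$ for each track. Separating (1) is NP-hard in general, and the strongest practical formulation in [1] uses the stable sets of the graphs $F_T\cap F_\ell$. Question 1 of [1] accordingly asks how hard it is to compute a heaviest stable set when a comparability graph is intersected with a complete multipartite graph.

Dynamic programming algorithms for the special graphs that arise from one track with fixed travel times are given in [1, 2]. For the question as posed, with $k$ parts, the graph is bipartite if $k=2$, and trying all pairs of parts gives a $k/2$-approximation. We are not aware of a better published ratio, or of a published lower bound.

### 1.2 Graph representation

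Let $K:=\{1,\dots,k\}$. An instance $I=(V,\prec,c,w)$ of the *Colored Stable Set Problem* (CSSP) consists of a finite partial order $(V,\prec)$, a coloring $c:V\to K$, and rational weights $w_v\ge0$. Two nodes are *adjacent* if they are comparable and have different colors. The graphs obtained in this way are exactly those in the question above, with colors playing the role of trains. Thus a set is stable if any two comparable nodes in it have the same color. We write $\mathrm{opt}(I)$ for the maximum weight of a stable set.

General partial orders have a direct railway meaning. A *non-stop line* is a sequence of tracks that every train traverses from beginning to end, with zero stop time at the intermediate stations. We allow arbitrary subgraphs $G^t$, so travel times need not be fixed. We will see that CSSP is precisely the separation problem for (1), in optimization form, on non-stop lines. Our lower bounds use at least two tracks and do not apply to the special graphs of a single track.

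### 1.3 Contents and notation

In Section 2 we introduce an LP relaxation of CSSP and prove that its worst-case integrality gap satisfies

$$\frac{\sqrt k}{2}-\frac14<\gamma_k\le\sqrt k .$$

We also give polynomial-time algorithms with ratio $\sqrt k$ and, for fixed $k$, with any constant ratio above $\gamma_k$. In Section 3 we prove our main result: under the Unique Games Conjecture (UGC) of Khot [6], every ratio below $\gamma_k$ is NP-hard. Hence $\gamma_k$ is the exact approximation threshold for each fixed $k\ge3$. A proof of the UGC is given in the recent preprint [13]; we nevertheless mark each statement that depends on it. Section 4 derives a limit on the strength of timetabling formulations, and an NP-hardness result that does not use the UGC.

The $\sqrt k$-approximation is a fractional version of the product coloring of a union of comparability graphs, used for instance in [10] and recently shown to be tight for general unions [3]. Turning an LP gap into Unique Games hardness is a method of Manokaran et al. [11] and Kumar et al. [9], and our decoding step is the standard one from [7].

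The obstacle to applying that method here is transitivity. The intended solution of such a reduction violates a small fraction of the constraints, which is normally repaired by discarding a few nodes. In CSSP, discarding a node does not remove the comparabilities that pass through it, so a few violations may spoil the whole solution. We overcome this by reducing degrees with expanders, in the spirit of [14], to a constant that is fixed before the error of the Unique Games instance is chosen.

We write $[n]:=\{1,\dots,n\}$, $s^+:=\max\{s,0\}$ and $w(S):=\sum_{v\in S}w_v$. A *$\gamma$-approximation* returns a stable set of weight at least $\mathrm{opt}(I)/\gamma$. A *$\gamma$-estimate* is just a number between $\mathrm{opt}(I)/\gamma$ and $\mathrm{opt}(I)$.

## 2 An LP Relaxation and its Integrality Gap

### 2.1 Stable sets as monotone labelings

Let $M:=K\cup\{\bot,\top\}$ be partially ordered by $\bot\sqsubseteq i\sqsubseteq\top$ for $i\in K$, with distinct colors incomparable. A labeling $f:V\to M$ is *monotone* if $u\prec v$ implies $f(u)\sqsubseteq f(v)$.

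**Observation 1** *A set $S$ is stable if and only if some monotone labeling $f$ satisfies $f(v)=c(v)$ for all $v\in S$.*

**Proof** Given $f$, two nodes $u\prec v$ of $S$ satisfy $c(u)\sqsubseteq c(v)$, so their colors agree. Given a stable set $S$, let $C(v)$ be the set of colors of the nodes $u\in S$ with $u\preceq v$. Put $f(v):=\bot$ if $C(v)=\emptyset$, $f(v):=i$ if $C(v)=\{i\}$, and $f(v):=\top$ otherwise. $\square$

Let $p_{v,i}$ indicate that $f(v)=i$, and let $a_v$ indicate that $f(v)=\top$. Relaxing integrality gives

$$\max\ \sum_{v\in V}w_v\,p_{v,c(v)}, \tag{2}$$

$$a_v+\sum_{i\in K}p_{v,i}\le1,\qquad v\in V, \tag{3}$$

$$\sum_{i\in K}(p_{u,i}-p_{v,i})^+\le a_v-a_u,\qquad u\prec v, \tag{4}$$

with $a,p\ge0$. One auxiliary variable for each positive part turns this into an LP of polynomial size. Its value $\mathrm{lp}(I)$ satisfies $\mathrm{opt}(I)\le\mathrm{lp}(I)\le w(V)$.

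**Definition 1** *The integrality gap $\gamma_k$ is the supremum of $\mathrm{lp}(I)/\mathrm{opt}(I)$ over the instances with at most $k$ colors and $w(V)>0$.*

### 2.2 Rounding within $\sqrt k$

**Proposition 1** *A stable set of weight at least $\mathrm{lp}(I)/\sqrt k$ can be found in polynomial time, also when $k$ is part of the input. In particular, $\gamma_k\le\sqrt k$.*

**Proof** Take an optimal solution $(a,p)$. With a node $v$ of color $i$ associate the intervals

$$J_v:=\Big(a_v+\sum_{j<i}p_{v,j},\ a_v+\sum_{j\le i}p_{v,j}\Big],\qquad J'_v:=\Big(a_v+\sum_{j>i}p_{v,j},\ a_v+\sum_{j\ge i}p_{v,j}\Big].$$

Both have length $p_{v,c(v)}$ and lie in $[0,1]$. If $u\prec v$ and $c(u)<c(v)$, then (4) gives

$$a_u+\sum_{j\le c(u)}p_{u,j}\le a_v+\sum_{j\le c(u)}p_{v,j}\le a_v+\sum_{j<c(v)}p_{v,j},$$

so $J_u\cap J_v=\emptyset$. Symmetrically, $u\prec v$ and $c(u)>c(v)$ imply $J'_u\cap J'_v=\emptyset$. Adjacent nodes therefore have disjoint squares $J_v\times J'_v$, and the nodes whose squares contain a given point form a stable set.

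By averaging over the unit square, one of these sets has weight at least $\sum_v w_vp_{v,c(v)}^2$. To find it, it suffices to try the at most $|V|^2$ points whose coordinates are right endpoints of intervals. A heaviest color class is another stable set, of weight at least $w(V)/k$. If $Z$ is the weight of the better of the two sets, the Cauchy–Schwarz inequality gives

$$\mathrm{lp}(I)^2\le w(V)\sum_{v\in V}w_vp_{v,c(v)}^2\le kZ^2.\qquad\square$$

### 2.3 Instances with a large gap

**Proposition 2** *If $m,h$ are positive integers with $m(h+1)\le k+1$, then $\gamma_k\ge mh/(m+h-1)$. Consequently, $\gamma_k>\sqrt k/2-1/4$ for all $k$.*

**Proof** The nodes are the triples $(d,A,i)$, where $d\in\{0,\dots,h-1\}$ is a *level*, $A$ is an $m$-subset of $K$, and $i\in A$. Such a node has color $i$ and weight 1. We put $(d,A,i)\prec(d',A',i')$ if

- $d<d'$ and $|A\setminus A'|\le d'-d$; or
- $d=d'$, $A=A'$ and $i<i'$.

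This is a partial order, because $|A\setminus A'|$ satisfies the triangle inequality. Let $N:=m+h-1$. For $v=(d,A,i)$, set $a_v:=d/N$, $p_{v,j}:=1/N$ for $j\in A$, and $p_{v,j}:=0$ otherwise. Constraints (3) and (4) hold, so

$$\mathrm{lp}(I)\ge\frac{mh}{N}\binom km .$$

We show that every stable set $S$ has at most $\binom km$ nodes. Let $S_A$ consist of the nodes of $S$ with second component $A$. These nodes form a chain, so they have a common color $i_A\in A$ and distinct levels. Call $A$ *unused*, *short* or *long* according to whether $|S_A|$ is $0$, $1$ or at least $2$.

If $A$ is long, then every other $m$-set $A'$ containing $A\setminus\{i_A\}$ is unused. Indeed, a node of $S_{A'}$ would differ in level from some node of $S_A$. The two would be comparable, since $|A\setminus A'|=|A'\setminus A|=1$. Their colors would differ, since $i_A\notin A'$.

Now consider the $m\binom km$ pairs $(B,A')$ with $B\subset A'\subseteq K$, $|B|=m-1$ and $|A'|=m$. Assign to each short set $A$ the $m$ pairs with $A'=A$. Assign to each long set $A$ the $k-m+1\ge mh$ pairs with $B=A\setminus\{i_A\}$. By the previous paragraph, no pair is assigned twice. Since $|S_A|\le h$, each set $A$ receives at least $m|S_A|$ pairs. Hence $|S|\le\binom km$, which proves the first statement.

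The second statement is trivial for $k\le2$. Otherwise let $m:=\lfloor\sqrt{k+1}\rfloor\ge2$. If $k+1<m^2+m$, take $h:=m-1$; the ratio is $m/2$, and $\sqrt k<m+1/2$. If $k+1\ge m^2+m$, take $h:=m$; the ratio is $m^2/(2m-1)>m/2+1/4$, and $\sqrt k<m+1$. $\square$

There is a gap already for three colors. Take nodes $u_1,u_2,u_3,v_2,v_3$ of unit weight, colored by their indices, with $u_2\prec u_3$ and $u_i\prec v_j$ for all $i,j$. The graph is a 5-cycle, so $\mathrm{opt}(I)=2$. Give value $1/2$ to $p_{u_1,1}$, to $p_{u_i,j}$ for $i,j\in\{2,3\}$, and to $a_{v_j}$ and $p_{v_j,j}$ for $j\in\{2,3\}$, and value 0 to all other variables. This solution is feasible and has value $5/2$. Thus $\gamma_k\ge5/4$ for all $k\ge3$.

### 2.4 Rounding within the gap

We do not know the exact value of $\gamma_k$ for $k\ge3$, nor whether $\gamma_k/\sqrt k$ converges. The gap can nevertheless be attained algorithmically, up to an arbitrarily small loss. We prove this in the Appendix.

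**Proposition 3** *For fixed $k$ and fixed $\gamma>\gamma_k$, CSSP with $k$ colors has a polynomial-time $\gamma$-approximation.*

## 3 Hardness of Approximation

This section is devoted to the following result.

**Proposition 4** *Assume the UGC, and let $k\ge3$ and $1\le\gamma<\gamma_k$. Then computing a $\gamma$-estimate for CSSP with $k$ colors is NP-hard. This holds even with unit weights and with the degree of the comparability graph bounded in terms of $k$ and $\gamma$.*

By Proposition 2, under the UGC every constant ratio is therefore NP-hard when $k$ is unrestricted.

### 3.1 The results used

*Unique Games.* A unique game consists of a bipartite multigraph with sides $X$ and $Y$, and a permutation $\pi_e$ of $[R]$ for each edge $e$. An assignment $\Lambda:X\cup Y\to[R]$ satisfies $e=(x,y)$ if $\Lambda(y)=\pi_e(\Lambda(x))$. The *value* of the game is the largest fraction of edges satisfied by an assignment. The UGC states that for every $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. One may assume that all nodes of $X$ have the same degree $\Delta$ [8].

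*Expanders.* For every $\lambda>0$ there is a $d$ such that, for every $n$, one can construct in time polynomial in $n$ a $d$-regular multigraph on $n$ nodes with the following property. Its adjacency matrix, divided by $d$, has norm at most $\lambda$ on the vectors with zero sum. Loops are allowed. It suffices to add loops to the expanders in [4, Section 2] and take a fixed power.

*Functions with small influences.* Let $\mu$ be a distribution on $M$ with full support, and let $f:M^R\to[0,1]$. The *influence* $\mathrm{Inf}_r(f)$ is the expectation, under $\mu^R$, of the variance of $f$ when all coordinates except the $r$-th are fixed.

Let $\nu$ be a distribution on $M\times M$ with marginals $\mu,\mu'$ of full support. Its *correlation* $\rho$ is the maximum of $\mathbb E_{(b,b')\sim\nu}[\varphi(b)\psi(b')]$ over functions $\varphi,\psi$ with mean 0 and variance 1. Mossel [12, Theorem 1.14] proved the following. If $\rho<1$, then for every $\delta>0$ there is a $\tau>0$, independent of $R$, such that all $f,g:M^R\to[0,1]$ whose influences are at most $\tau$ satisfy

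$$\mathbb E_{(z,z')\sim\nu^R}[f(z)g(z')]\ge\Gamma_\rho(\mathbb Ef,\mathbb Eg)-\delta. \tag{5}$$

Here $f$ is considered under $\mu^R$ and $g$ under $(\mu')^R$. Moreover, $\Gamma_\rho(s,t):=\Pr[Z\le\Phi^{-1}(s),\ Z'\ge\Phi^{-1}(1-t)]$, where $Z,Z'$ are jointly normal with correlation $\rho$, and each has the standard normal distribution function $\Phi$. The function $\Gamma_\rho$ is nondecreasing in both arguments and is positive for $s,t>0$.

We need the usual smoothed form of (5). For $0<\theta<1$, let $T_\theta f(z)$ be the expectation of $f$ after each coordinate of $z$ is resampled from $\mu$, independently with probability $\theta$. Put $\mathrm{Inf}^\theta_r(f):=\mathrm{Inf}_r(T_\theta f)$.

Take an orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{k+1}$ of $L^2(\mu)$, and write $f(z)=\sum_\omega\hat f(\omega)\prod_r\varphi_{\omega_r}(z_r)$. Let $|\omega|$ be the number of nonzero entries of $\omega$. Then $T_\theta$ multiplies $\hat f(\omega)$ by $(1-\theta)^{|\omega|}$, and

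$$\mathrm{Inf}^\theta_r(f)=\sum_{\omega:\ \omega_r\ne0}(1-\theta)^{2|\omega|}\hat f(\omega)^2 .$$

Hence $\mathrm{Inf}^\theta_r$ is convex in $f$, is at most 1, and satisfies

$$\sum_{r\in[R]}\mathrm{Inf}^\theta_r(f)\le\max_{j\ge0}\,j(1-\theta)^{2j}\le1/\theta. \tag{6}$$

**Lemma 1** *Let $\nu$ have support $\{(b,b'):b\sqsubseteq b'\}$, and let $0<\varepsilon<1$. There are $\kappa,\tau,\theta_0>0$ such that the following holds for all $0<\theta\le\theta_0$ and all $R$. If $f,g:M^R\to[0,1]$ have means at least $\varepsilon$, and $\mathrm{Inf}^\theta_r(f),\mathrm{Inf}^\theta_r(g)\le\tau$ for all $r$, then $\mathbb E_{\nu^R}[f(z)g(z')]\ge\kappa$.*

**Proof** If $\rho=1$, the maximizing functions satisfy $\varphi(b)=\psi(b')$ on the support of $\nu$. Then $\varphi(b)=\psi(\top)$ for every $b$, contradicting that $\varphi$ has variance 1. So $\rho<1$.

Put $\kappa:=\Gamma_\rho(\varepsilon,\varepsilon)/3$, and take $\tau$ from (5) with $\delta=\kappa$. The operator $T_\theta$ preserves means and the range $[0,1]$, so $\mathbb E[T_\theta f(z)\,T_\theta g(z')]\ge2\kappa$.

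By singular value decomposition, we can choose orthonormal bases $(\varphi_i)$ of $L^2(\mu)$ and $(\psi_j)$ of $L^2(\mu')$ with $\varphi_0=\psi_0=1$, $\mathbb E_\nu[\varphi_i\psi_j]=0$ for $i\ne j$, and $0\le\mathbb E_\nu[\varphi_i\psi_i]\le\rho$ for $i\ne0$. Expanding in these bases gives

$$\big|\mathbb E[f(z)g(z')]-\mathbb E[T_\theta f(z)\,T_\theta g(z')]\big|\le\sum_\omega2\theta|\omega|\,\rho^{|\omega|}\,|\hat f(\omega)\hat g(\omega)|\le\frac{2\theta}{1-\rho}.$$

It remains to take $\theta_0:=\kappa(1-\rho)/2$. $\square$

### 3.2 From a gap instance to distributions

Fix an instance $I=(V,\prec,c,w)$ with at most $k$ colors, $w(V)=1$ and $\mathrm{lp}(I)>\gamma\,\mathrm{opt}(I)$. Fix a rational $\varepsilon\in(0,1)$ such that

$$\mathrm{lp}(I)-2\varepsilon>\gamma\,(\mathrm{opt}(I)+3\varepsilon). \tag{7}$$

Let $(a,p)$ be a rational optimal LP solution. For each $v$ it defines a distribution on $M$, with mass $p_{v,i}$ on $i$, mass $a_v$ on $\top$, and the remaining mass on $\bot$. For $u\prec v$, the two distributions are the marginals of the following distribution on pairs, in which $i$ ranges over $K$. The masses are nonnegative by (3) and (4).

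| Pair | Mass |
|---|---|
| $(i,i)$ | $\min\{p_{u,i},p_{v,i}\}$ |
| $(i,\top)$ | $(p_{u,i}-p_{v,i})^+$ |
| $(\bot,i)$ | $(p_{v,i}-p_{u,i})^+$ |
| $(\top,\top)$ | $a_u$ |
| $(\bot,\top)$ | $a_v-a_u-\sum_j(p_{u,j}-p_{v,j})^+$ |
| $(\bot,\bot)$ | $1-a_v-\sum_jp_{v,j}$ |

Let $\xi$ be a uniformly random monotone labeling of $V$. For $u\prec v$, the pair $(\xi(u),\xi(v))$ takes every value $(b,b')$ with $b\sqsubseteq b'$: one may give label $b$ to the nodes $\preceq u$ and label $b'$ to all others. Mix the distributions above, taken with weight $1-\varepsilon$, with the laws of $\xi(v)$ and $(\xi(u),\xi(v))$, taken with weight $\varepsilon$. We obtain rational distributions $\mu_v$, of full support, and $\nu_{uv}$ such that:

(i) $\nu_{uv}$ has marginals $\mu_u,\mu_v$ and support $\{(b,b'):b\sqsubseteq b'\}$, for all $u\prec v$;

(ii) $\sum_v w_v\,\mu_v(c(v))\ge\mathrm{lp}(I)-\varepsilon$.

We now choose the remaining constants, in this order:

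- $\kappa,\tau,\theta$ such that the conclusion of Lemma 1 holds for each of the finitely many $\nu_{uv}$;
- $\lambda:=\varepsilon\kappa/(2|V|^2)$, and the corresponding expander degree $d$;
- $C:=(d^2|V|)^{|V|}$;
- $\eta\in(0,1/2)$ such that

$$2\eta\,d^2|V|^2C\le\varepsilon\qquad\text{and}\qquad\frac{4\eta|V|}{\theta\tau^2}\le\varepsilon; \tag{8}$$

- the number $R$ given by the UGC for this $\eta$.

It is essential that $d$ and $C$ depend neither on $\eta$ nor on $R$.

### 3.3 The reduction

Take a unique game with label set $[R]$, and let $U:=Y\times M^R$. For an edge $e=(x,y)$ and $z\in M^R$, define

$$[e,z]:=(y,\ z\circ\pi_e^{-1})\in U,$$

so that coordinate $r$ of $z$ is moved to position $\pi_e(r)$.

For $v\in V$, let $D_v$ be the law of $[e,z]$, where $e$ is a uniform edge and $z\sim\mu_v^R$ is independent of $e$. For $u\prec v$, let $D_{uv}$ be the law of $([e,z],[e',z'])$ in the following experiment. Choose $x\in X$ uniformly, choose two edges $e,e'$ at $x$ uniformly and independently, and independently choose $(z,z')\sim\nu_{uv}^R$. All nodes of $X$ have the same degree, so the marginals of $D_{uv}$ are $D_u$ and $D_v$.

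Let $Q$ be a common denominator of all values of the $\mu_v$ and $\nu_{uv}$, and let $n:=|X|\Delta^2Q^R$. All probabilities in $D_v$ and $D_{uv}$ are multiples of $1/n$. We can therefore construct maps $\phi_v:[n]\to U$ and permutations $\sigma_{uv}$ of $[n]$ such that, for uniform $s\in[n]$,

$$\phi_v(s)\sim D_v,\qquad\big(\phi_u(s),\ \phi_v(\sigma_{uv}(s))\big)\sim D_{uv}. \tag{9}$$

Namely, give each *fiber* $\phi_v^{-1}(q)$ the size $nD_v(q)$. Then, for all $q,q'\in U$, match $nD_{uv}(q,q')$ elements of $\phi_u^{-1}(q)$ with elements of $\phi_v^{-1}(q')$, using each element once.

Place an expander with parameters $d,\lambda$ on each nonempty fiber of $\phi_v$. Their union is a $d$-regular multigraph $H_v$ on $[n]$. In what follows, neighbors and arcs are counted with multiplicity.

The new instance $I^*$ has node set $V\times[n]$, and node $(v,s)$ has color $c(v)$ and weight $w_v/n$. For every $u\prec v$ and $s\in[n]$, we create the $d^2$ arcs

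$$(u,s_1)\to(v,s_2),\qquad s_1\text{ a neighbor of }s\text{ in }H_u,\quad s_2\text{ a neighbor of }\sigma_{uv}(s)\text{ in }H_v. \tag{10}$$

This digraph is acyclic, and the order of $I^*$ is its transitive closure. The construction takes polynomial time.

Each node is incident with at most $d^2|V|$ arcs, and each directed path has fewer than $|V|$ arcs. Hence each node reaches at most $C$ nodes and is reached from at most $C$ nodes, itself included. In particular, the comparability graph has degree less than $2C$.

### 3.4 Analysis

**Lemma 2** *If the game has value at least $1-\eta$, then $\mathrm{opt}(I^*)\ge\mathrm{lp}(I)-2\varepsilon$.*

**Proof** Let $\Lambda$ be an optimal assignment. Give each $(y,z)\in U$ the label $z_{\Lambda(y)}\in M$, and let $f(v,s)$ be the label of $\phi_v(s)$. For fixed $e$, the label of $[e,z]$ is a fixed coordinate of $z$. So $f(v,s)$ has law $\mu_v$ for uniform $s$. By (ii), the nodes whose label equals their color have total weight at least $\mathrm{lp}(I)-\varepsilon$.

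If $e=(x,y)$ is satisfied, the label of $[e,z]$ is $z_{\Lambda(x)}$. In the experiment defining $D_{uv}$, both edges are satisfied with probability at least $1-2\eta$. In that case the two labels are $z_{\Lambda(x)}\sqsubseteq z'_{\Lambda(x)}$. By (9), we thus have $f(u,s)\sqsubseteq f(v,\sigma_{uv}(s))$ for all but at most $2\eta n$ values of $s$.

Call an arc *violated* if the label of its tail is not $\sqsubseteq$ the label of its head. Labels are constant on fibers, so all arcs (10) created for $u,v,s$ have end labels $f(u,s)$ and $f(v,\sigma_{uv}(s))$. Hence at most $2\eta n\,d^2|V|^2$ arcs are violated.

Let $S$ consist of the nodes whose label equals their color and which do not reach the tail of a violated arc. The second condition excludes at most $2\eta n\,d^2|V|^2C$ nodes, each of weight at most $1/n$. By (8), $S$ has weight at least $\mathrm{lp}(I)-2\varepsilon$. A directed path starting in $S$ contains no violated arc, so labels are nondecreasing along it. If it also ends in $S$, its ends have the same color. Thus $S$ is stable. $\square$

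**Lemma 3** *If the game has value at most $\eta$, then $\mathrm{opt}(I^*)\le\mathrm{opt}(I)+3\varepsilon$.*

**Proof** Let $S$ be stable in $I^*$, and let $\chi_v$ be the indicator function of $\{s:(v,s)\in S\}$. For $q\in U$, let $f_v(q)\in[0,1]$ be the average of $\chi_v$ over $\phi_v^{-1}(q)$, or 0 if this fiber is empty. Let $W_v$ be the adjacency matrix of $H_v$ divided by $d$. Applying the expander property in each fiber gives

$$\|W_v\chi_v-f_v\circ\phi_v\|_2\le\lambda, \tag{11}$$

where the norm is taken with respect to the uniform distribution on $[n]$.

Let $u\prec v$ be adjacent in $I$. No arc (10) for this pair has both ends in $S$, which means that

$$\mathbb E_s\big[(W_u\chi_u)(s)\,(W_v\chi_v)(\sigma_{uv}(s))\big]=0 .$$

All functions involved take values in $[0,1]$. Replacing the two factors one at a time, and using (11) and (9), we obtain $\mathbb E_{(q,q')\sim D_{uv}}[f_u(q)f_v(q')]\le2\lambda$.

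For $x\in X$ and $v\in V$, let $g_{x,v}(z)$ be the average of $f_v([e,z])$ over the edges $e$ at $x$. Means and influences of functions with index $v$ refer to $\mu_v^R$. Since $e$ and $e'$ are independent given $x$, the last inequality reads

$$\mathbb E_x\,\mathbb E_{(z,z')\sim\nu_{uv}^R}\big[g_{x,u}(z)\,g_{x,v}(z')\big]\le2\lambda. \tag{12}$$

Moreover, the weight of $S$ equals

$$\mathbb E_x\sum_{v\in V}w_v\,\mathbb E\,g_{x,v}. \tag{13}$$

Call $x$ *exceptional* if the inner expectation in (12) is at least $\kappa$ for some adjacent pair $u\prec v$. By Markov's inequality, the fraction of exceptional nodes is at most $2\lambda|V|^2/\kappa=\varepsilon$.

Call $x$ *influential* if $\mathrm{Inf}^\theta_r(g_{x,v})>\tau$ for some $v$ and $r$, and let $\zeta$ be the fraction of influential nodes. To bound $\zeta$, we build an assignment. For $y\in Y$, define

$$L_y:=\{r\in[R]:\ \mathrm{Inf}^\theta_r(f_v(y,\cdot))\ge\tau/2\text{ for some }v\in V\}.$$

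By (6), $|L_y|\le2|V|/(\theta\tau)$. For each influential $x$, choose $v,r$ as in the definition and set $\Lambda(x):=r$. By convexity,

$$\tau<\mathrm{Inf}^\theta_r(g_{x,v})\le\mathbb E_{e=(x,y)}\,\mathrm{Inf}^\theta_{\pi_e(r)}(f_v(y,\cdot)).$$

Influences are at most 1, so at least a fraction $\tau/2$ of the edges $e=(x,y)$ at $x$ have $\pi_e(r)\in L_y$. Choose $\Lambda(y)$ uniformly in $L_y$ whenever this set is nonempty, and complete $\Lambda$ arbitrarily. The expected fraction of satisfied edges is at least $\zeta\theta\tau^2/(4|V|)$. This is at most $\eta$, so $\zeta\le\varepsilon$ by (8).

Finally, suppose that $x$ is neither exceptional nor influential. By Lemma 1, the set $\{v:\mathbb E\,g_{x,v}\ge\varepsilon\}$ contains no adjacent pair of $I$. Therefore $\sum_vw_v\,\mathbb E\,g_{x,v}\le\mathrm{opt}(I)+\varepsilon$. The other nodes $x$ form a fraction at most $2\varepsilon$ of $X$, and for them the sum is at most 1. The claim follows from (13). $\square$

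**Proof of Proposition 4** By Lemma 2 and (7), a $\gamma$-estimate for $I^*$ exceeds $\mathrm{opt}(I)+3\varepsilon$ if the game has value at least $1-\eta$. By Lemma 3, it does not if the game has value at most $\eta$. So the estimate distinguishes the two cases.

To obtain unit weights, let $Q'$ be a common denominator of the $w_v$. After taking the transitive closure, replace each node $(v,s)$ by $Q'w_v$ pairwise incomparable copies, with the same color and the same relations to the other nodes. This multiplies the optimum by $Q'n$ and the degree bound by at most the constant $Q'$. $\square$

## 4 Consequences for Train Timetabling

### 4.1 The structure of $F$ on non-stop lines

**Observation 2** *On a non-stop line, $F$ is the graph of a partial order colored by the trains. Conversely, a $k$-colored order given as the intersection of $m+1\ge2$ linear orders can be realized, in polynomial time, on a non-stop line with $m$ tracks and at most $k$ trains.*

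**Proof** Suppose that two paths respect the capacity of all tracks. On each track one of them is strictly ahead at both ends. Since stop times are zero, the same path is ahead on consecutive tracks. Being ahead on all tracks by the required margins is a partial order, which proves the first statement.

Conversely, let the order have $n$ nodes, and let $r_j(v)\in[n]$ be the position of $v$ in the $j$-th linear order, for $j=0,\dots,m$. Put $\alpha_\ell=\beta_\ell=1$ on all tracks, and let $P_v$ be the path that passes station $j$ at time $jn+r_j(v)$. Then $P_u$ and $P_v$ respect all capacities exactly when $u$ and $v$ are comparable. Let $G^t$ be the union of the paths $P_v$ with $c(v)=t$. These paths share only the source and the sink, so $G^t$ contains no other source–sink path. $\square$

Every order on $n$ nodes is the intersection of $n$ linear orders that are easy to compute: for each $v$, take a linear extension that lists the nodes $\preceq v$ first. So every CSSP graph arises on a non-stop line of polynomial size.

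### 4.2 A limit on formulations with efficient separation

One of the requirements for a formulation to be *practical* in [1] is polynomial-time separation. This requirement alone forces a loss of order $\sqrt k$.

**Proposition 5** *Assume the UGC and P $\ne$ NP, and let $k\ge3$ and $1\le\gamma<\gamma_k$. Suppose that each non-stop instance with at most $k$ trains is given a set of linear inequalities, independent of the profits, such that:*

*(i) they are implied by (1) and $x\ge0$;*

*(ii) they can be separated in time polynomial in the size of $G$ and of the list of nonzero components of $x$.*

*Then, for some such instance and some profits, the integer optimum and the LP bound given by (1) both equal 1, whereas the LP bound given by these inequalities and $0\le x\le1$ exceeds $\gamma$.*

**Proof** Suppose not. Take a unit-weight CSSP instance $I$ with $n\ge1$ nodes and at most $k$ colors, and realize it as in Observation 2. Let $B$ be the smallest positive integer such that the vector with all components $1/B$ satisfies the given inequalities. By (i), $B\le\mathrm{opt}(I)\le n$. By (ii), $B$ can be computed in polynomial time.

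Give profit 1 to the paths of a maximum stable set and profit 0 to the others. This is a linear function of the arcs, as the paths are arc-disjoint. The integer optimum and the bound given by (1) are both 1. The vector above has profit $\mathrm{opt}(I)/B$, so $\mathrm{opt}(I)/B\le\gamma$ by our supposition. Thus $B$ is a $\gamma$-estimate, contradicting Proposition 4. $\square$

In the other direction, Proposition 1 can be applied to the paths with $x_P>0$, using the weights $x_P$. It either finds a violated constraint (1) or certifies that $x/\sqrt k$ satisfies all of them. For fixed $k$, Proposition 3 does the same with any constant above $\gamma_k$ in place of $\sqrt k$. This concerns separation only; we make no claim about column generation for the constraints found.

### 4.3 Three trains and two tracks

The last result does not use the UGC.

**Proposition 6** *CSSP is NP-hard for unit weights, three colors, and an order given as the intersection of three linear orders. Consequently, separating (1) is strongly NP-hard on non-stop lines with three trains and two tracks.*

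**Proof** Maximum stable set is NP-hard in planar graphs [5], and subdividing an edge twice increases the stability number by exactly 1 [15]. A graph in which every edge has been subdivided twice has an obvious proper 3-coloring. So the problem is NP-hard for a planar graph $H$ given with a proper 3-coloring $c$.

By Schnyder's theorem [16, 17], the order on the vertices and edges of $H$ in which each vertex precedes its incident edges is the intersection of three linear orders, computable in polynomial time. Let $r(v)\in\mathbb Z^3$ list the positions of vertex $v$ in these orders. We compare vectors componentwise and write $\vee$ for the componentwise maximum. Then:

(a) the vectors $r(v)$ are pairwise incomparable;

(b) for an edge $uv$ and a vertex $z$, we have $r(z)\le r(u)\vee r(v)$ only if $z\in\{u,v\}$.

Property (b) holds because such a $z$ precedes the edge $uv$ in all three orders.

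For each edge $e=uv$, with its ends named in an arbitrary order, use (a) to choose a coordinate $j$ with $r_j(u)>r_j(v)$. Define $A_e:=r(u)\vee r(v)$, and let $B_e$ be obtained from $A_e$ by subtracting $1/2$ in coordinate $j$. Among all the points $r(z),A_e,B_e$, the only strict comparabilities are

$$r(v)<B_e<A_e,\qquad r(v)<A_e,\qquad r(u)<A_e .$$

Indeed, (a), (b) and the choice of $j$ determine which points lie above a vertex point. If $A_e$ or $B_e$ were dominated by a vertex point or by a point of another edge $e'$, it would be dominated by an integer point $r(z)$ or $A_{e'}$. Rounding up, that point would dominate $A_e$, and hence both $r(u)$ and $r(v)$. This contradicts (a) or (b).

The resulting order is the intersection of the three linear orders obtained by sorting on one coordinate and breaking ties lexicographically. Give $r(z)$ the color $c(z)$, give $A_e$ the color $c(v)$, and give $B_e$ the color $c(u)$. The graph of this colored order is $H$ with each edge $uv$ replaced by the path $u,A_e,B_e,v$. Its stability number is that of $H$ plus the number of edges of $H$, which proves the first statement.

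For the second, apply Observation 2 with $m=2$. For a positive integer $B$, the vector with all components $1/B$ violates (1) exactly when there is a stable set of size greater than $B$. $\square$

## Appendix: Rounding within the Integrality Gap

As in [9], we round the LP solution to a grid and solve the resulting bounded instance by enumeration. Rounding to the grid may violate (4). We compensate by shifting the variables $a_v$ over a range that is long compared with the rounding error.

**Proof of Proposition 3** Let $s$ be a positive integer, to be fixed below, and let $N:=s^2$. Let $\Omega$ be the set of nonnegative integer vectors $g=(g_0,g_1,\dots,g_k)$ with sum at most $N+s$. It is partially ordered by

$$g\trianglelefteq g'\iff\sum_{i\in K}(g_i-g'_i)^+\le g'_0-g_0 .$$

Given an optimal LP solution $(a,p)$ for $I$, define, for $v\in V$ and $t\in[s]$,

$$g(v,t):=\big(\lfloor Na_v\rfloor+t,\ \lfloor Np_{v,1}\rfloor,\dots,\lfloor Np_{v,k}\rfloor\big)\in\Omega .$$

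If $u\prec v$, then (4) gives

$$\sum_{i\in K}\big(\lfloor Np_{u,i}\rfloor-\lfloor Np_{v,i}\rfloor\big)^+\le N(a_v-a_u)+k\le\lfloor Na_v\rfloor-\lfloor Na_u\rfloor+k+1 .$$

Therefore

$$g(u,t)\trianglelefteq g(v,t')\qquad\text{whenever }u\prec v\text{ and }t'\ge t+k+1. \tag{14}$$

Form an instance $I'$ on $\Omega\times K$, in which $(g,i)$ precedes $(g',i')$ if $g\trianglelefteq g'$ and $g\ne g'$, or if $g=g'$ and $i<i'$. Node $(g,i)$ has color $i$. Its weight is the sum of $w_v$ over the pairs $(v,t)$ with $g(v,t)=g$ and $c(v)=i$. Assigning the vector $g/(N+s)$ to node $(g,i)$ gives a feasible LP solution for $I'$. Since $\mathrm{lp}(I)\le w(V)$, we get

$$\frac{\mathrm{lp}(I')}{s}\ge\frac{N\,\mathrm{lp}(I)-w(V)}{N+s}\ge\mathrm{lp}(I)-\frac{s+1}{N}\,w(V)\ge\mathrm{lp}(I)-\frac2s\,w(V).$$

The number of nodes of $I'$ depends only on $k$ and $s$, so a maximum-weight stable set $S'$ can be found by enumeration. Put $T_v:=\{t\in[s]:(g(v,t),c(v))\in S'\}$. By the definition of $\gamma_k$,

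$$\sum_{v\in V}w_v|T_v|=\mathrm{opt}(I')\ge\mathrm{lp}(I')/\gamma_k .$$

For $t\in[s]$, let

$$S_t:=\{v\in V:\ T_v\ne\emptyset,\ \min T_v\le t\le\max T_v-k-1\}.$$

If $u\prec v$ both belong to $S_t$, then $\max T_v\ge\min T_u+k+1$. By (14), the nodes $(g(u,\min T_u),c(u))$ and $(g(v,\max T_v),c(v))$ of $S'$ are equal or comparable, so $c(u)=c(v)$. Hence every $S_t$ is stable.

Each node $v$ belongs to at least $|T_v|-k-1$ of these sets. The heaviest $S_t$ therefore has weight at least

$$\frac{\mathrm{lp}(I')}{s\gamma_k}-\frac{k+1}{s}\,w(V)\ge\frac{\mathrm{lp}(I)}{\gamma_k}-\frac{k+3}{s}\,w(V)\ge\Big(\frac1{\gamma_k}-\frac{k(k+3)}{s}\Big)\mathrm{lp}(I),$$

where we used $w(V)\le k\,\mathrm{opt}(I)\le k\,\mathrm{lp}(I)$. For $s$ large enough in terms of $k$ and $\gamma$, this is at least $\mathrm{lp}(I)/\gamma\ge\mathrm{opt}(I)/\gamma$. $\square$
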